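# Higher Derivatives of the Lagrangian Auxiliary Function without Nondegeneracy Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Falk proved that the auxiliary (dual) function γ of a strictly convex program is continuously differentiable. This paper asks how many more derivatives γ has when the objective and constraint functions are of class $\mathcal C^k$, with no rank condition on the Hessian of the Lagrangian. The Lagrangian is minimized over a polyhedral, semialgebraic, or other suitably smooth set in $n\ge2$ variables.

For strictly convex programs, γ has a Taylor expansion of order $k-\max(1,n-2)$ at almost every point of its domain, and of every order if $k=\infty$. The finite order is best possible for $n=2,3$ and $k\ge3$.

For programs that need not be convex, but whose Lagrangian has a minimizer depending continuously on the multipliers in an open set, γ is of class $\mathcal C^p$ on a dense open part of that set. Here $p=k$ for $n=2$, and for $n\ge3$ and finite $k$ it is the least positive odd integer not below $k-n+2$. This last order is best possible in that class of programs.

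## 1. INTRODUCTION

The auxiliary function of a nonlinear program assigns to each multiplier vector the minimum of the Lagrangian. Falk [1] showed that when the Lagrangian is strictly convex on a closed convex set, this function is concave and continuously differentiable on a relatively open convex domain, and the minimizer is continuous. He also observed that second derivatives can fail to exist, and he discussed higher differentiability for separable programs.

The first-order theory is now well understood. The duality between strict convexity and smoothness is treated by Rockafellar [2, Theorem 26.3], and recent refinements are due to Ruf and Schmidt [3] and to Bauschke, Luo, and Wang [4]. Alexandrov's theorem [5] adds a second-order expansion almost everywhere.

Higher derivatives are usually obtained by differentiating the minimizer, which requires second-order sufficient conditions (Fiacco [6]). These conditions hold generically when the objective may be tilted in all directions (Spingarn and Rockafellar [7]). A parallel theory for semialgebraic problems is given by Drusvyatskiy, Ioffe, and Lewis [8]. Multipliers, however, perturb the objective only along the constraint functions. The Hessian can then be singular for every multiplier, and the minimizer can be nowhere differentiable even for strictly convex $\mathcal C^\infty$ data (Example 2). Kiselman [9] showed that partial minimization of smooth convex data need not preserve even $\mathcal C^2$ regularity.

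Maxima of general smooth families have been studied by Yomdin through semialgebraic approximation (see [10]), with estimates governed by the ratio of smoothness to dimension. That method can be expected to reach almost-everywhere statements for $\mathcal C^\infty$ data. The point here is that only a fixed number of derivatives is lost. The arguments descend from those of Whitney [11], Morse [12], and Sard [13].

Section 2 makes no convexity assumption. It determines the exact order of smoothness on a dense open set when the minimizer is continuous (Theorem 2 and Example 1).

Section 3 treats strictly convex programs and proves the almost-everywhere expansion (Theorem 3). Examples show that this does not follow from smoothness on a dense open set, that one derivative must be lost, and that convexity cannot be dropped. For strictly convex programs in four or more variables, the best order is not determined here.

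Section 4 gives applications to perturbation functions and decomposable programs.

## 2. THE GENERAL CASE

Consider the program

$$\text{minimize }\{\phi(x): f(x)\ge0,\ x\in C\},\qquad C\subset E^n,\quad f=(f_1,\dots,f_m). \tag{1}$$

The functions φ and $f$ are of class $\mathcal C^k$ near $C$, where $1\le k\le\infty$. As in [1], put

$$\lambda(x,u)=\phi(x)-\langle u,f(x)\rangle,\qquad \gamma(u)=\min\{\lambda(x,u):x\in C\},$$

and let $D[\gamma]$ be the set of $u\ge0$ for which the minimum is attained. Equality constraints may be included by removing the sign restriction on their multipliers.

Let $U$ be a nonempty open subset of $E^m$ contained in $D[\gamma]$. Suppose that a minimizer $X(u)$ can be chosen continuously on $U$. The inequalities

$$-\langle h,f(X(u+h))\rangle\le\gamma(u+h)-\gamma(u)\le-\langle h,f(X(u))\rangle$$

show that γ is of class $\mathcal C^1$ on $U$, with $\nabla\gamma=-f\circ X$. The orders obtained below depend on

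$$d=\min\Big\{n-1,\ \max_{u\in U}\dim\ker Df(X(u))\Big\}. \tag{2}$$

One may always replace $d$ by $n-1$. For $m$ independent linear constraints, $d=n-m$.

A function $v$ has an *expansion of order $r$* at $u$ if $v(u+h)=P(h)+o(|h|^r)$ for a polynomial $P$ of degree at most $r$. Since γ is concave on each ball in $U$, Alexandrov's theorem gives it an expansion of order 2 almost everywhere.

Sard's theorem will be used in the following form. The critical values of a $\mathcal C^q$ map from an $a$-dimensional manifold to $E^b$ form a null set if $q\ge\max(1,a-b+1)$.

### Lemma 1

Let γ have an expansion of order 2 at $u$. Let $x(\sigma)$ be a $\mathcal C^1$ curve in $C$ with $x(0)=X(u)$ and $\lambda(x(\sigma),u)=\gamma(u)+o(\sigma^2)$. Then $Df(x(0))x'(0)=0$.

*Proof:* Put $w=Df(x(0))x'(0)$ and $h=\epsilon\sigma w$, with $\epsilon>0$ fixed. For a constant $K$ independent of ε, and for small σ,

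$$-K\epsilon^2\sigma^2|w|^2\le\gamma(u+h)-\gamma(u)+\langle h,f(x(0))\rangle\le-\epsilon\sigma^2|w|^2+o(\sigma^2).$$

The second inequality comes from $\gamma(u+h)\le\lambda(x(\sigma),u+h)$. Divide by $\sigma^2$, let $\sigma\to0$, and take ε small. It follows that $w=0$. ∎

The next lemma is Morse's decomposition [12] with a parameter carried along. Versions with parameters also occur in Moreira [14].

### Lemma 2

Let $S\subset E^1\times E^e$ and let $q\ge0$ be an integer. Then $S$ is a countable union of sets $S_i$ with the following property. There are an open interval $I$, an open ball $B$ of dimension at most $e$, and a $\mathcal C^1$ map $\Theta:I\times B\to E^e$ such that every point of $S_i$ has the form $(u,\Theta(u,y))$. At each such point,

$$g(u,\Theta(u,y'))=o(|y'-y|^q)\qquad(y'\to y)$$

for every $\mathcal C^q$ function $g$ defined near $S$ and vanishing on $S$.

*Proof:* Use induction on $e+q$. The cases $e=0$ and $q=0$ are immediate. Denote the variable in $E^e$ by $t$.

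Let $S'$ consist of the points of $S$ at which some locally defined $\mathcal C^q$ function vanishing on $S$ has nonzero $t$-gradient. Near such a point, after reordering coordinates, $S$ lies in a $\mathcal C^q$ graph $t_e=T(u,t')$. Apply the induction hypothesis in the variables $(u,t')$ and compose with this graph, subdividing $I\times B$ where necessary. Countably many such neighborhoods cover $S'$.

On $S\setminus S'$ every admissible $g$ satisfies $g_t=0$. Decompose this set with exponent $q-1$. Then $g_t(u,\Theta(u,y'))=o(|y'-y|^{q-1})$, and integration along the segment from $y$ to $y'$ gives the estimate. ∎

### Lemma 3

Let $Y:U\to E^e$ be continuous, with $e\ge1$. Let $H(u,t)$ be of class $\mathcal C^e$ near the graph of $Y$, with $H_t=0$ on the graph. Then $v(u)=H(u,Y(u))$ is of class $\mathcal C^1$, and $Dv(u)=H_u(u,Y(u))$.

*Proof:* By restricting to coordinate lines, assume that $u$ is scalar. It suffices to prove that $v(a)\le v(b)$ whenever $H_u>0$ on the graph over $[a,b]$. Indeed, applying this to $\pm H$ plus multiples of $u$ places each difference quotient of $v$ between the corresponding extreme values of $H_u$.

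Suppose that $v(a)>v(b)$. For $c\in(v(b),v(a))$, let $u_c$ be the first point of $[a,b]$ at which $v=c$. Then $c'<c$ implies $u_{c'}>u_c$. Apply Lemma 2 with $q=e-1$ to the set of points $(u_c,Y(u_c))$.

On one piece write $Y(u_c)=\Theta(u_c,y_c)$ and $F(u,y)=H(u,\Theta(u,y))$. We have $F_u=H_u>0$ at $(u_c,y_c)$. After a further countable subdivision, we may therefore assume that $F_u>0$ on all of $I\times B$. Integrating the estimate of Lemma 2 for $H_t$ gives

$$F(u_c,y)-F(u_c,y_c)=o(|y-y_c|^e). \tag{3}$$

If $c'<c$ belong to this piece, then $c'\ge F(u_c,y_{c'})$, and hence

$$0<c-c'\le F(u_c,y_c)-F(u_c,y_{c'}). \tag{4}$$

Fix $\epsilon>0$. Let $A_\delta$ be the set of $c$ in the piece for which the left side of (3) has absolute value at most $\epsilon|y-y_c|^e$ whenever $|y-y_c|\le\delta$. Cover $B$ by $O(\delta^{-e})$ sets of diameter δ. By (4), $A_\delta$ has outer measure at most $K\epsilon$, where $K$ depends only on $B$ and $e$.

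As $\delta\downarrow0$, the sets $A_\delta$ increase to the set of all values $c$ in the piece. That set is therefore null. Countably many null sets cannot cover $(v(b),v(a))$, which is the required contradiction. ∎

### Theorem 1

Let $1\le e\le k<\infty$ and put $s=k-e+1$. Let $Y:U\to E^e$ be continuous. Let $\Psi(u,t)$ be a vector-valued $\mathcal C^k$ map defined near the graph of $Y$, with $\Psi_t=0$ on the graph.

Then $V(u)=\Psi(u,Y(u))$ is of class $\mathcal C^s$ on some nonempty open set $U'\subset U$. Moreover, there are polynomial maps $\xi_u$ of bounded degree, with coefficients continuous in $u\in U'$, such that

$$\xi_u(0)=Y(u),\qquad \Psi(u+h,\xi_u(h))=V(u+h)+o(|h|^s). \tag{5}$$

If Ψ is of class $\mathcal C^\infty$, then $V$ is of class $\mathcal C^\infty$ on some nonempty open subset of $U$.

*Proof:* Lemma 3 gives $DV=\Psi_u$ along the graph. This proves the case $k=e$, with $\xi_u$ constant. Let $k>e$ and use induction on $k$.

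Suppose first that $\Psi_{tt}\ne0$ at some point of the graph. One of the equations $\Psi_t=0$ can then be solved locally in the form $t_e=T(u,t')$, after reordering coordinates, with $T$ of class $\mathcal C^{k-1}$. Shrink $U$ so that the graph of $Y$ lies in this hypersurface.

If $e=1$, then $Y=T$, so $DV$ is of class $\mathcal C^{k-1}$. Take for $\xi_u$ the Taylor polynomial of $Y$ of degree $k-1$. Since $\Psi_t$ vanishes on the graph, the error in (5) is $o(|h|^{2k-2})$, and $2k-2\ge k$.

If $e\ge2$, apply the induction hypothesis to $\Psi(u,t',T(u,t'))$. Both $k$ and $e$ drop by one, so $s$ is unchanged. To the resulting map $\xi'_u$, append the Taylor polynomial of degree $s\le k-1$ of $h\mapsto T(u+h,\xi'_u(h))$.

Now suppose that $\Psi_{tt}=0$ on the whole graph. Since $k-1\ge e$, Lemma 3 applies to the components of $\Psi_t$ and shows that $\Psi_{tu}=0$ there too. The induction hypothesis thus applies to $D\Psi=(\Psi_u,\Psi_t)$, whose restriction to the graph is $(DV,0)$. On an open subset, $DV$ is of class $\mathcal C^{s-1}$ and

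$$D\Psi(u+h,\xi_u(h))=(DV(u+h),0)+o(|h|^{s-1}).$$

Integration along the segment from $0$ to $h$ yields (5).

Finally let Ψ be of class $\mathcal C^\infty$. If some smooth function vanishing on the graph has nonzero $t$-gradient at a point of the graph, use it to eliminate a variable, shrinking $U$. After at most $e$ steps, either no variable is left or no such function exists. In the first case $V$ is smooth. In the second, Lemma 3 shows that all derivatives of a smooth function vanishing on the graph also vanish there. This applies to $\Psi_t$. Repeated use of Lemma 3 then gives $D^\alpha V=\partial_u^\alpha\Psi$ along the graph for every α. ∎

At minimum points, an even order can be raised by one.

### Lemma 4

In Theorem 1, suppose that $e\ge2$, that $s$ is even, and that Ψ is real-valued with $\Psi(u,t)\ge V(u)$. Then $V$ is of class $\mathcal C^{s+1}$ on $U'$.

*Proof:* We have $s+1\le k$. By (5), the Taylor polynomial of degree $s+1$ of $h\mapsto\Psi(u+h,\xi_u(h))$ is $P_u+Q_u$. Here $P_u$ is the Taylor polynomial of $V$ of degree $s$, and $Q_u$ is homogeneous of degree $s+1$ and continuous in $u$. Hence, locally uniformly in $u$,

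$$V(u+h)\le P_u(h)+Q_u(h)+o(|h|^{s+1}).$$

Convolve in $u$ with a nonnegative mollifier, and denote the results by a superscript ε. Since $P^\epsilon_u$ is the Taylor polynomial of $V^\epsilon$,

$$D^{s+1}V^\epsilon(u)[h,\dots,h]\le(s+1)!\,Q_u^\epsilon(h)\qquad\text{for all }h.$$

Both sides are odd in $h$, so they are equal. The derivatives of $V^\epsilon$ through order $s+1$ therefore converge locally uniformly as $\epsilon\to0$. ∎

Define $p(k,d)=k$ if $d\le1$ or $k=\infty$. Otherwise let $p(k,d)$ be the least positive odd integer not below $k-d+1$. This number is nonincreasing in $d$.

### Theorem 2

Let $C$ be a countable union of $\mathcal C^k$ submanifolds of $E^n$, and let the Lagrangian have a continuous minimizer $X$ on $U$. Then γ is of class $\mathcal C^{p(k,d)}$ on a dense open subset of $U$.

*Proof:* It is enough to find one suitable open set inside each ball in $U$. The case $p(k,d)=1$ is known, so assume that $k\ge2$ and $k\ge d+1$.

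Write $C$ as a countable union of compact sets, each contained in a chart of one of the submanifolds. By Baire's theorem, $X$ maps a smaller ball into one of these sets. On that ball $X(u)=\chi(Y(u))$, where $Y$ is continuous and χ is a $\mathcal C^k$ embedding of an open subset of $E^{n'}$ into $C$.

The function $L(u,y)=\lambda(\chi(y),u)$ is at least $\gamma(u)$, with equality at $y=Y(u)$. Shrink the ball so that $L_{yy}(u,Y(u))$ has constant rank ρ, and put $e=n'-\rho$. For almost every $u$, Lemma 1 shows that $D\chi$ maps $\ker L_{yy}$ injectively into $\ker Df(X(u))$. Thus either $e\le d$ or $e=n$.

If $e=n$, then $d=n-1$ and $k\ge n$. By continuity, $Df(X(u))=0$ throughout the ball, and then $D\phi(X(u))=0$ as well. By Sard's theorem, φ and each $f_i$ are constant on the connected image of the ball under $X$. Hence γ is affine there.

If $e\le d$, choose linear coordinates $y=(z,t)$, with $t\in E^e$, such that $L_{zz}$ is invertible at a point of the graph. Solve $L_z=0$ locally by a $\mathcal C^{k-1}$ map $z=Z(u,t)$, and put

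$$\Psi(u,t)=L(u,Z(u,t),t).$$

The gradient of Ψ is $(L_u,L_t)$ evaluated at $(u,Z,t)$, so Ψ is of class $\mathcal C^k$. Also $\Psi\ge\gamma$, with equality along the $t$-component of $Y$. If $e=0$, then $\gamma=\Psi$. Otherwise Theorem 1 and Lemma 4 give the order $p(k,e)\ge p(k,d)$ on an open subset. ∎

A partial Legendre transformation turns families of functions into programs. It will be used in the examples.

### Lemma 5

Let $T\subset E^e$ be closed and convex, and let $T'$ be an open set containing $T$. Let $\psi(u,t)$ be of class $\mathcal C^k$ on $E^1\times T'$, with $k\ge2$ and $\psi_{uu}\le M-1$. Put

$$\phi(y,t)=\max_u\{\psi(u,t)-\tfrac12Mu^2+uy\},\qquad f(y,t)=y,\qquad C=E^1\times T.$$

Then φ is of class $\mathcal C^k$, and

$$\gamma(u)=\min_{t\in T}\psi(u,t)-\tfrac12Mu^2.$$

The minimizers of the Lagrangian are the points $(Mu-\psi_u(u,t),t)$ for which $t$ minimizes $\psi(u,\cdot)$ on $T$. If every $\psi(u,\cdot)$ is strictly convex on $T$, then φ is strictly convex on $C$.

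*Proof:* For fixed $t$, the function $\phi(\cdot,t)$ is the Legendre transform of a strongly convex $\mathcal C^k$ function. The maximizer $u(y,t)$ is of class $\mathcal C^{k-1}$, and $\nabla\phi=(u,\psi_t)$. Legendre inversion gives the formulas for γ and its minimizers.

For strict convexity, take a segment in $C$ and fix the maximizer $u$ belonging to an interior point of it. The expression in braces lies below φ and agrees with it at that point. If $t$ varies along the segment, this expression is strictly convex there, which gives the strict inequality. If $t$ is constant, use the fact that $\phi_y=u(y,t)$ is strictly increasing in $y$. ∎

### Example 1

The order in Theorem 2 is best possible for every $d\ge2$ and every finite $k$. Put $l=p(k,d)+1$ and $q=l+d-2$. Then $l$ is even and $q\ge\max(k,l)$.

Besicovitch and Schoenberg [15] constructed continuous arcs $Y:[0,1]\to E^d$ such that

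$$|a-b|\le K|Y(a)-Y(b)|^{d-1/2}.$$

(See also Assouad [16, Proposition 4.4].) Let $Z$ be the graph of such an arc, and write $z_a=(a,Y(a))$.

Choose a function $V$ on $E^1$ whose derivative of order $l-1$ is 1-Lipschitz, and which is of class $\mathcal C^l$ on no interval. Define

$$P_a(u)=\sum_{i<l}\frac{V^{(i)}(a)}{i!}(u-a)^i+(u-a)^l.$$

Then $P_a\ge V$ and $P_a(a)=V(a)$. For $i<l$,

$$|(P_a-P_b)^{(i)}(b)|\le K'|a-b|^{l-i}\le K''|z_a-z_b|^{q+1/2-i},$$

and for $i\ge l$ the left side is zero. Regard $P_a$ as a polynomial in $(u,t)$ independent of $t$. These are the hypotheses of Whitney's extension theorem in its Hölder form [17, Chapter VI]. It provides a $\mathcal C^q$ function $\psi_0$ with

$$|\psi_0(u,t)-P_a(u)|\le K'''|(u,t)-z_a|^{q+1/2}.$$

Let δ be the regularized distance to $Z$ [17, Chapter VI]. It is comparable to the distance, is smooth off $Z$, and satisfies $|D^\alpha\delta|\le K_\alpha\delta^{1-|\alpha|}$. Thus $\delta^{q+1/2}$ is of class $\mathcal C^q$. Adding a large multiple of it to $\psi_0$ gives a function that equals $V(u)$ on $Z$ and exceeds $V(u)$ elsewhere. Blend this function, by a cutoff, with a constant larger than $\max_{[0,1]}V$, so that it becomes constant outside a compact set.

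Lemma 5 now yields a $\mathcal C^k$ program with $C=E^{d+1}$ and one linear constraint. On $U=(0,1)$ its Lagrangian has a unique and continuous minimizer, and $\gamma=V-\frac12Mu^2$. This function is of class $\mathcal C^{p(k,d)+1}$ on no interval. No convexity is claimed for this program.

## 3. THE STRICTLY CONVEX CASE

In this section $C$ is closed and convex, and $\lambda(\cdot,u)$ is strictly convex on $C$ for each $u\in D[\gamma]$. By Theorems 7 and 9 of [1], $D[\gamma]$ is open relative to the nonnegative orthant and the unique minimizer $X$ is continuous. Take $U=\operatorname{int}D[\gamma]$, which omits only a null set.

Smoothness of the data does not improve the continuity of $X$. The following example is a smooth counterpart of an observation of Baes, Diehl, and Necoara [18].

### Example 2

Let $\theta:E^1\to(-1,1)$ be any continuous function. Choose smooth functions $\eta_\pm\ge0$, with bounded derivatives, that are positive exactly where $\pm(t-\theta(u))>0$. Put

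$$\psi(u,t)=\int_{-1}^t(t-s)\eta_+(u,s)\,ds+\int_t^1(s-t)\eta_-(u,s)\,ds.$$

This function is strictly convex in $t$ and has minimum zero at $t=\theta(u)$. Lemma 5, with $T=[-1,1]$ and $T'=(-2,2)$, gives a strictly convex $\mathcal C^\infty$ program with $X(u)=(Mu,\theta(u))$.

In place of the minimizer, the proof below uses approximate solutions of the optimality conditions. They are supplied by a higher-order form of Sard's theorem.

### Lemma 6

Let $G(u,t)$ be a vector-valued $\mathcal C^q$ map on an open subset of $E^m\times E^e$, where $1\le q<\infty$. Let $d\ge0$ be an integer and put $r=q-\max(0,d-2)$.

There is a null set in $E^m$ outside which the following holds. If $G(u,t)=0$ and $\dim\ker G_t(u,t)\le d$, then some polynomial map ξ satisfies

$$\xi(0)=t,\qquad G(u+h,\xi(h))=O(|h|^r).$$

*Proof:* If $r\le1$, take ξ constant. Assume that $r\ge2$, so that $q\ge\max(2,d)$, and use induction on $q+e$. Divide the points under consideration into three classes.

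(a) $G_t\ne0$. Locally, one component of $G$ vanishes exactly on a $\mathcal C^q$ graph $t_e=T(u,t')$, after reordering coordinates. Put $\tilde G(u,t')=G(u,t',T(u,t'))$. By the chain rule, $\ker\tilde G_{t'}$ embeds in $\ker G_t$. The induction hypothesis gives a map $\xi'$ for $\tilde G$. Append to it the Taylor polynomial of degree $q$ of $T(u+h,\xi'(h))$, which introduces an error $o(|h|^q)$. Countably many neighborhoods cover this class.

(b) $G_t=0$ and $G_u\ne0$. Here $e\le d\le q$. One component of $G$ locally defines a $\mathcal C^q$ hypersurface of dimension $m+e-1$. The points of this class on the hypersurface are critical for its projection to $E^m$. By Sard's theorem their projections form a null set. Again countably many hypersurfaces suffice.

(c) $DG=0$. Again $e\le d$, so the induction hypothesis applies to the $\mathcal C^{q-1}$ map $DG$. Outside a null set it gives $DG(u+h,\xi(h))=O(|h|^{r-1})$. Integration completes the argument. ∎

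Let $N_C(x)$ denote the normal cone of $C$ at $x$. The condition needed on $C$ is the following:

$$\{(x,\nu):x\in C,\ \nu\in N_C(x)\}\ \text{ is a countable union of }\mathcal C^{k-1}\text{ submanifolds.} \tag{6}$$

Both (6) and the condition on $C$ in Theorem 2 hold for closed convex semialgebraic sets, by stratification. These include $E^n$, the orthant, and all polyhedra. Both also hold for convex sets defined by finitely many $\mathcal C^k$ inequalities with independent active gradients. To see this, partition according to the active constraints and the positive multipliers.

### Theorem 3

Let the program be strictly convex as above, let $k\ge2$, and assume (6). Then at almost every point of $D[\gamma]$ the function γ has an expansion of order

$$r=k-\max(1,d-1),$$

provided this number is positive. In particular, it has one of order $k-\max(1,n-2)$ whenever that number is positive. If $k=\infty$, then at almost every point γ has expansions of all orders.

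*Proof:* The last assertion follows from the finite case by a countable union of null sets. Let $k$ be finite.

Cover the set in (6) by countably many $\mathcal C^{k-1}$ embeddings $t\mapsto(x(t),\nu(t))$ with images in that set. For each of them put

$$G(u,t)=\nabla_x\lambda(x(t),u)+\nu(t).$$

For each $u\in U$, optimality of $X(u)$ gives an embedding and a point $t$ with $x(t)=X(u)$ and $G(u,t)=0$. Fix a point $u$ at which γ has an expansion of order 2. We first bound the kernel of $G_t$.

Let $w\in\ker G_t(u,t)$, and write $x_\sigma,\nu_\sigma$ for the values at $t+\sigma w$. Then

$$\nabla_x^2\lambda\;x'_0+\nu'_0=0.$$

If $x'_0=0$, then $\nu'_0=0$ and so $w=0$. Hence $w\mapsto x'_0$ is injective on the kernel.

Since $\nu_\sigma$ is normal to $C$ at $x_\sigma$, the function $\sigma'\mapsto\langle\nu_\sigma,x_{\sigma'}\rangle$ has a maximum at $\sigma'=\sigma$. Thus $\langle\nu_\sigma,x'_\sigma\rangle=0$, and

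$$\frac{d}{d\sigma}\lambda(x_\sigma,u)=\langle G(u,t+\sigma w),x'_\sigma\rangle=o(\sigma).$$

Lemma 1 now gives $Df(X(u))x'_0=0$. Consequently,

$$\dim\ker G_t\le\dim\ker Df(X(u)).$$

If $Df(X(u))=0$, then $\nabla_x\lambda(X(u),u')$ does not depend on $u'$. By convexity, $X(u)$ is then the minimizer for every $u'\in U$, so γ is affine and there is nothing to prove. Otherwise $\dim\ker G_t\le d$.

Apply Lemma 6, with $q=k-1$, to each of the countably many maps $G$. For almost every $u$ it gives a polynomial map ξ with

$$\xi(0)=t,\qquad G(u+h,\xi(h))=O(|h|^r).$$

Put $\tilde x(h)=x(\xi(h))\in C$. Convexity of the Lagrangian, followed by the normal cone inequality, gives

$$\begin{aligned}
0&\le\lambda(\tilde x(h),u+h)-\gamma(u+h)\\
&\le\langle\nabla_x\lambda(\tilde x(h),u+h),\ \tilde x(h)-X(u+h)\rangle\\
&\le|G(u+h,\xi(h))|\;|\tilde x(h)-X(u+h)|.
\end{aligned} \tag{7}$$

The last factor tends to zero because $X$ is continuous. Hence

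$$\gamma(u+h)=\lambda(\tilde x(h),u+h)+o(|h|^r).$$

The first term on the right is of class $\mathcal C^{k-1}$ in $h$, and $r\le k-1$. Its Taylor polynomial is the required expansion. ∎

For $d=1$, Theorem 2 loses no derivatives, whereas Theorem 3 loses one. The next example shows that this difference is real.

### Example 3

Let $3\le k<\infty$. We construct a $\mathcal C^k$ function ψ on $E^1\times(-2,2)$, strictly convex in $t$ and with $\psi_{uu}$ bounded. The function $v(u)=\min_{|t|\le1}\psi(u,t)$ will have no expansion of order $k$ at any point of a set of measure at least $1/2$.

By Lemma 5, the same is then true of γ for a strictly convex program with $n=2$, $m=1$, and polyhedral $C$. Adding squares of new variables gives an example for every $d\ge1$. Theorem 3 is therefore best possible for $d=1$ and $d=2$.

*The building block.* Fix $\eta\in(0,1)$, a positive integer $N$, and $0<\ell<1/(6N)$. For $0\le i<N$, put $\tau_i=(i+\frac12)/N$, and let $J_i$ be the closed interval with center $\tau_i$ and length $(1-\eta)/N$. Choose smooth functions $\alpha_i$ with values in $[0,1]$ such that $\alpha_i(w)=Nw-i$ on $J_i$. Let $S$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define Φ by $\Phi(w,0)=0$ and

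$$\Phi_\tau=-w+\frac1N\sum_i\Big[\alpha_i(w)S\Big(\frac{\tau-\tau_i}{\ell}\Big)+(1-\alpha_i(w))S\Big(\frac{\tau-\tau_i}{\ell}-2\Big)\Big].$$

This function is convex in τ, and $\Phi_\tau=0$ on the rectangles

$$R_i=J_i\times[\tau_i+\ell,\tau_i+2\ell].$$

For $0\le w\le1$, its minimum $W(w)$ is attained at some $\tau\in[0,1]$.

As $\ell\to0$, the function Φ and each of its $w$-derivatives converge uniformly for $0\le w\le1$ to those of

$$\Phi^0=-w\tau+\frac1N\sum_i(\tau-\tau_i)_+.$$

Note that $|\Phi^0|\le|\tau|$ for these $w$, whatever the value of $N$. The minimum of $\Phi^0$ is piecewise linear in $w$, and its slope falls by $1/N$ at each interior point $i/N$.

Put $h=1/((k+1)N)$ and consider the nodes

$$i/N-h,\quad i/N,\quad\dots,\quad i/N+kh\qquad(0<i<N). \tag{8}$$

On these nodes, the difference of order $k+1$ of the minimum of $\Phi^0$ has absolute value $(k+1)h^2$. For small ℓ, the same difference of $W$ therefore exceeds $h^2$ in absolute value.

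*The induction.* At stage $j$ we have a smooth function $\psi_j$, convex in $t$. We also have finitely many rectangles $I\times T$, with disjoint bases $I$, on which $\partial_t\psi_j=0$. Start with $\psi_0=0$ and the rectangle $[0,1]\times[-\frac12,\frac12]$.

Put $\eta=2^{-j}/24$. Choose a smooth function $\omega\ge0$, compactly supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. Cut each $I$ into intervals $[a,a+L]$ of equal length. Over each of them add to $\psi_j$ the function

$$\epsilon L^k\omega(w)\Phi(w,\tau),\qquad w=(u-a)/L,$$

where τ is the increasing affine coordinate taking $T$ onto $[0,1]$. Choose the parameters in this order.

1. Choose ε so that, with $\Phi^0$ in place of Φ, the $k$th $u$-derivative of the addition is less than $2^{-j}$ in absolute value for $|t|<2$. This choice does not depend on $N$ or $L$.
2. Choose $N\ge1/\eta$ so that $\epsilon h^2\ge(j+1)h^k$.
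3. Choose $\ell<1/(j+1)$ so small that the bound in step 1 holds for Φ and the estimate on the nodes (8) holds for $W$.
4. Choose $L<1/(j+1)$ so small that the addition has $\mathcal C^k$ norm at most $2^{-j}$. This is possible because every other derivative of order at most $k$ carries a positive power of $L$.

Both $\psi_j$ and the addition are minimized at a common point of $T$, so their minimum values add. The minimum of $\psi_j$ is smooth on $I$. After decreasing $L$, its differences of order $k+1$ and step $Lh$ are at most $(Lh)^k$ in absolute value.

Retain the images of those $R_i$ for which $[(i-1)/N,(i+1)/N]\subset[\eta,1-\eta]$. Their bases have at least $1-6\eta$ times the previous total length. On the images of the corresponding nodes (8), the new minimum satisfies

$$|\Delta^{k+1}|>j(Lh)^k. \tag{9}$$

These nodes lie within $(k+2)Lh$ of every point of the corresponding base.

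To complete the stage, add a small positive multiple of

$$g(A(u)-t)+g(t-B(u)).$$

Here $g$ is smooth, vanishes on $(-\infty,0]$, and has $g''>0$ on $(0,\infty)$. The functions $A<B$ are smooth, are constant outside a compact set, and satisfy $B-A\le1/(j+1)$. Over each retained base, $[A,B]$ is the other side of the retained rectangle. Take the multiple so small that its $\mathcal C^k$ norm is at most $2^{-j}$. Also take it, and all later additions, uniformly small enough to preserve the finitely many strict inequalities (9) in the limit.

The functions $\psi_j$ converge in $\mathcal C^k$ to a function ψ that is convex in $t$. For each $j$, one of its convex summands is strictly convex off an interval of length at most $1/(j+1)$. Hence ψ is strictly convex in $t$.

The set of points lying in a retained base at every stage has measure at least $1/2$. An expansion of order $k$ at such a point would make the differences in (9) of size $o((Lh)^k)$, which is impossible.

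*The case $k=\infty$.* Use $j+3$ in place of $k$ at stage $j$, so that the limit is smooth. The function $W$ has a corner at each interior point $i/N$, because $\Phi(i/N,\cdot)$ is minimal on an interval on which $\Phi_{w\tau}=-1$. Instead of (9), preserve at each corresponding corner a second difference exceeding $j$ times the square of its step, with the step smaller than $L$. Then γ is of class $\mathcal C^2$ in no neighborhood of any point of a set of measure at least $1/2$. Thus the open set in Theorem 2 need not have full measure, even for strictly convex $\mathcal C^\infty$ programs.

### Example 4

Without convexity the conclusion of Theorem 3 fails. Let $n\le k<\infty$, and let $\sigma>1+k/n$ be an integer. We construct $\mathcal C^k$ data on $C=E^n$, with $m=1$, such that γ has no expansion of order σ at any point of $(0,1)$.

Choose an integer $M$ with $B=M^n>\sigma$. Choose κ with $k/n<\kappa<\sigma-1$, and put $b=B^{-\kappa}$. Define

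$$V(u)=-\sum_{j\ge1}b^j\sum_{0<i<B^j}(u-iB^{-j})_+ .$$

Take $h=B^{-j-1}$ and the nodes $c-h,c,\dots,c+\sigma h$, where $c=iB^{-j}\in(0,1)$. On these nodes the terms of the outer sum with index greater than $j$ agree with a quadratic polynomial. The remaining terms have a single corner, at $c$, of size at least $b^j$.

The difference of order $\sigma+1$ therefore has absolute value at least $b^jh\ge h^{1+\kappa}$. Such nodes occur within $O(h)$ of every point of $(0,1)$. Since $1+\kappa<\sigma$, the function $V$ has no expansion of order σ there.

Choose $A<1/M$ with $b<A^k$. Form a self-similar Cantor set in $E^n$ by repeatedly replacing each cube by $B$ disjoint cubes, smaller by the factor $A$. The address of a point $z$ of this set determines nested intervals $[i_jB^{-j},(i_j+1)B^{-j}]$. Associate with $z$ the affine function

$$L_z(u)=-\sum_{j\ge1}b^j\sum_{0<i\le i_j}(u-iB^{-j}).$$

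Then $L_z\ge V$, with equality at the common point of those intervals.

If $z$ and $z'$ last share a cube at generation $j$, the coefficients of $L_z$ and $L_{z'}$ differ by $O(b^j)=o(|z-z'|^k)$. Whitney's partition-of-unity formula [17, Chapter VI] therefore extends these coefficients to $\mathcal C^k$ functions on $E^n$. At each point the extension is a convex combination of the $L_z$. Writing it as $\phi(x)-uf(x)$ gives $\gamma=V$ on $(0,1)$.

## 4. SOME APPLICATIONS

### Duality

The method also applies to the primal perturbation function. Let φ be strictly convex and of class $\mathcal C^k$ on $E^n$, with $k\ge2$ and bounded level sets. Let $A$ be an $m\times n$ matrix of rank $m<n$, and put

$$\pi(b)=\min\{\phi(x):Ax=b\}.$$

In linear coordinates $x=(b,t)$, the minimizing $t\in E^{n-m}$ depends continuously on $b$. Apply Lemma 6 to $G=\phi_t$, with $d=n-m$, and use inequality (7) with no normal cone term.

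It follows that π has an expansion of order $k-\max(1,n-m-1)$ at almost every $b$, whenever this number is positive. For $\mathcal C^\infty$ data it has expansions of all orders almost everywhere. When one or two variables are minimized out, the order is $k-1$, however many variables remain.

### Decomposable and Separable Programming

Suppose that

$$\phi=\sum_i\phi_i(x_i),\qquad f=\sum_if^i(x_i),\qquad C=\prod_iC_i,$$

where the finitely many blocks $x_i$ have $n_i$ components. By Theorem 5 of [1], γ is the sum of the auxiliary functions of the blocks. If each block satisfies the hypotheses of Theorem 2 or of Theorem 3, the corresponding conclusion holds with $d=\max_in_i-1$.

The loss of derivatives is thus controlled by the largest block and not by the total number of variables. For strictly convex blocks of at most three variables satisfying (6), γ has an expansion of order $k-1$ almost everywhere. Example 3 shows that, for finite $k\ge3$, this order cannot be raised once blocks of two variables are allowed.
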